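# Independent Roughness Identifies Unknown Instance-Dependent Label Noise: Minimax Rates without a Range Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classification from labels corrupted by an unknown transition matrix that varies with the features. Known nonparametric rates for unknown asymmetric noise require a constant matrix, together with points at which the true class is almost certain. We replace both requirements by a different source of identifiability. Suppose that each class density has a rough component of smoothness $\beta$, drawn independently for each class and with its own anisotropy, and that the noise has smoothness $s>\beta$. Then one noisy label per example determines the transition matrix at every point, for any number of classes, however strongly the classes overlap. In dimension $d\ge2$, under a margin condition with exponent $\alpha$, we obtain excess risk $n^{-(1+\alpha)r+o(1)}$, where

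$$
\frac1r=\max\left\{2+\frac d\beta,\;\;(2\beta+d)\Big(\frac2d+\frac1s\Big),\;\;1+\frac d{2s}+\frac{2\beta+d/2}{s-\beta}\right\}. \tag{1}
$$

At the generic margin exponent $\alpha=1$ we prove a matching lower bound in all three regimes. The first term is the noise-free rate, and it prevails, for instance, whenever $s\ge2\beta$ and $d\ge4\beta$. For $s<\beta$ the Bayes classifier is not identifiable.

## 1. Introduction

Asymmetric label noise moves the optimal decision boundary. A learner that is not told the noise probabilities must therefore infer them from the corrupted data, which requires an identifying assumption (Scott et al., 2013; Blanchard et al., 2016).

Reeve and Kabán (2019a) asked whether this inference must slow down learning. They showed that the Robust kNN classifier of Gao et al. (2018) attains the noise-free minimax rate up to a logarithm. Their theorem concerns two classes and rests on two restrictions. The noise probabilities must not depend on the features. The regression function must also have infimum zero and supremum one, a condition known as the range assumption or mutual irreducibility, and closely related to the existence of anchor points.

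Later guarantees largely retain restrictions of this kind. Reeve and Kabán (2019b) quantify the range assumption on non-compact spaces, and the multiclass bounds of de Juan et al. (2026) have a bias term that vanishes under an anchor condition. Alternatives require widely scattered class probabilities (Li et al., 2021), neighbours that share their true label (Zhu et al., 2021), or independence between features (Kanamori et al., 2026). For feature-dependent noise, Menon et al. (2018) and Cannings et al. (2020) obtain consistency when the noise preserves the Bayes boundary. Liu et al. (2023) show that, without further structure, identifying the matrix at a point takes three noisy labels at that point.

We show that a single label suffices in a broad nonparametric model where the noise moves the boundary and no point is close to pure. Label noise mixes the class densities. If the mixing is smoother than the densities, it copies the fine detail of each class into the observed densities of the others. When the true classes have independent fine detail, the noise can be read from the resulting correlations.

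We turn this observation into an estimator and determine the optimal exponent. To our knowledge, these are the first minimax rates from singly labelled data for nonparametric feature-dependent noise that moves the Bayes boundary, with no condition on the range of the regression function. Our identifying assumption is neither weaker nor stronger than the range assumption. It holds almost surely for log-Gaussian class densities with generic anisotropies, where the range assumption always fails.

## 2. Problem Setup

The feature space is the torus $\mathcal X=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and the labels lie in $[K]$ with $K\ge2$. The clean distribution is described by $g=(g_1,\dots,g_K)^\top$, where $\mathbb P[X\in A,Y=y]=\int_Ag_y$. The marginal $\mu$ has density $\bar g=\sum_yg_y$, and the regression function is $\eta=g/\bar g$. A classifier $\phi$ has excess risk

$$
\mathcal E(\phi)=\int\Big(\max_y\eta_y(x)-\eta_{\phi(x)}(x)\Big)\,d\mu(x).
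$$

The noise is an unknown field of column-stochastic matrices, $T(x)_{yy'}=\mathbb P[\tilde Y=y\mid Y=y',X=x]$. We observe $n$ independent copies of $(X,\tilde Y)$, whose density is

$$
\tilde g(x)=T(x)\,g(x).
$$

The noise model of Reeve and Kabán (2019a) corresponds to $K=2$ and constant $T$.

## 3. Approach – roadmap

We use a plug-in rule. Let $\mathrm{gap}(x)$ be the smallest positive number of the form $\max_{y'}\eta_{y'}(x)-\eta_y(x)$, or $\infty$ if there is none.

**Lemma 3.1.** *Suppose an estimate $\check g$ satisfies $\mathbb P[\,|\check g(x)-g(x)|_\infty>\xi\bar g(x)/2\,]\le\delta$ for every $x$. Then $\hat\phi=\arg\max_y\check g_y$ satisfies $\mathbb E\,\mathcal E(\hat\phi)\le\xi\,\mu\{\mathrm{gap}\le\xi\}+\delta$.*

*Proof.* Outside the stated event, the integrand of $\mathcal E(\hat\phi)$ at $x$ is at most $\xi$. It is then zero unless $\mathrm{gap}(x)\le\xi$. Integrate over $x$. ∎

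This suggests the following template.

> **Algorithm 1: Plug-in classification by local unmixing**
> 1. Compute an estimate $\hat g$ of the corrupted density $\tilde g$.
> 2. On each small window, choose a matrix polynomial $\hat B$ that makes the fine details of the coordinates of $\hat B\tilde g$ appear uncorrelated.
> 3. Output $\hat\phi(x)=\arg\max_y\,(\hat B(x)\hat g(x))_y$.

The main task is to show that $\hat B$ estimates $T^{-1}$.

### 3.1 Main Assumptions and Relation to Previous Work

Fix $s>\beta>0$, and put $q=\lceil s\rceil-1$ and $t=\beta+d/2$. The Hölder space $C^s$ consists of functions with $q$ bounded derivatives, those of order $q$ being $(s-q)$-Hölder. Let $\mathcal T_L$ be the set of column-stochastic matrices $S$ such that $\|S^{-1}\|\le L$ and $\operatorname{tr}S\ge\operatorname{tr}(S\Pi)+1/L$ for every permutation matrix $\Pi\ne I$.

**Assumption 1 (Smooth, informative noise).** $\|T\|_{C^s}\le L$, and $T(x)\in\mathcal T_L$ for all $x$.

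The trace condition fixes the names of the classes. For $K=2$ it is a quantitative form of the usual requirement that the two flip probabilities sum to less than one.

To measure fine detail, take a Daubechies scaling function $\varphi$ and wavelet $\psi$ of class $C^N$, with at least $N>2s+d+2$ vanishing moments. We use two orientations,

$$
\psi^0(z)=\psi(z_1)\prod_{i\ne1}\varphi(z_i),\qquad \psi^1(z)=\psi(z_2)\prod_{i\ne2}\varphi(z_i).
$$

For a dyadic scale $h$, a grid point $x\in h\mathbb Z^d$ and $e\in\{0,1\}$, let $\psi^e_{h,x}=h^{-d/2}\psi^e((\cdot-x)/h)$. These functions are orthonormal. The normalised *detail* of $f$ at $x$ is

$$
D^e_xf=h^{-t}\int f\,\psi^e_{h,x}=h^{-\beta}\int f(x+hz)\,\psi^e(z)\,dz .
$$

We write $\|F\|_{(k)}^2=\sum_{\xi\in\mathbb Z^d}(1+|\xi|^2)^k|\hat F(\xi)|^2$ for Sobolev norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

**Definition 3.1 (Texture).** A random continuous function $R$ is a *$\beta$-texture with signature $\sigma>0$* if there are $\nu>0$ and a positive random function $v$, with $\sup v$ and $\sup1/v$ having all moments, such that the following hold for every $p<\infty$.

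(a) $\big\|\int RF\big\|_p\le C_p\|F\|_{(-t)}$ for all $F\in L^2$.

(b) For $e\in\{0,1\}$, every dyadic $h$, and every half-open dyadic cube $Q$ of side at least $h$, containing $M$ grid points,

$$
\Big\|\frac1M\sum_{x\in Q\cap h\mathbb Z^d}(D_x^eR)^2-\frac{\sigma^e}{|Q|}\int_Qv\,\Big\|_p\le C_pM^{-\nu}.
$$

Condition (a) says that $R$ fluctuates no more than a Matérn field of smoothness $\beta$. Condition (b) says that $R$ has this roughness everywhere, and that its energies in the two orientations have ratio $\sigma$.

**Assumption 2 (Independent textures).** We have $g_y=u_y+m_yR_y$, where $R_1,\dots,R_K$ are independent $\beta$-textures with distinct signatures $\sigma_y$. Moreover $\|u_y\|_{C^s}\le L$, $\|m_y\|_{C^s}\le L$, $m_y\ge1/L$ and $\bar g\ge1/L$.

The textures are drawn once, before the sample. The functions $u$, $m$ and $T$ may then be chosen with full knowledge of the draw, possibly at random. The classes can thus share arbitrary smooth structure, and the noise can be adversarial. The learner knows neither the signatures nor the laws of the textures.

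**Proposition 3.1.** *Let $W$ be a centred stationary Gaussian field on $\mathcal X$ with Matérn spectrum $c(1+\xi^\top\Phi\xi)^{-t}$, where $c>0$ and $\Phi$ is positive definite. Then $W$ and $e^W$ are $\beta$-textures with a signature $\sigma(\Phi)$. For Lebesgue-almost every $(\Phi_1,\dots,\Phi_K)$, the signatures are distinct.*

The proof is in Appendix B. For example, take any positive $p_y\in C^s$, and let $g_y\propto p_ye^{W_y}$ with independent fields $W_y$ of arbitrarily small amplitude. This is the log-Gaussian model of Møller et al. (1998). Each $\eta_y$ is then bounded away from zero and one.

**Assumption 3 (Margin condition).** $\mu\{\mathrm{gap}\le\xi\}\le L\xi^\alpha$ for all $\xi>0$.

This is the multiclass form of the condition of Mammen and Tsybakov (1999). We say that it holds *on average* if it holds after taking the expectation of the left side over the draw of $g$.

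The value $\alpha=1$ is generic. Given continuous positive $g_y$, it holds with some finite $L$ for almost every reweighting of the classes. Indeed, reweighting translates each $\log(g_y/g_{y'})$, and the distribution function of this log-ratio under Lebesgue measure has a finite derivative almost everywhere.

Several ideas below come from other subjects. Separating sources by diagonalising two second-moment matrices is classical (Tong et al., 1991; Belouchrani et al., 1997), and Bachoc et al. (2020) develop it for random fields with a constant mixing matrix. Here the mixing varies nonparametrically, and the fields are seen only through a sample of points. We estimate their second moments as quadratic functionals of a density (Bickel and Ritov, 1988; Laurent, 1996). Assumption 2 is in the spirit of the independent mechanisms of Schölkopf et al. (2012). The second term in (1), formally evaluated at $d=1$ and $\beta=1/2$, gives the rate for spot volatility under microstructure noise (Munk and Schmidt-Hieber, 2010).

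### 3.2 Notation and tools

Define

$$
a=\max\Big\{\frac2d+\frac1s,\ \frac1{s-\beta}\Big\},\qquad \frac1\rho=1+\frac d{2s}+a\Big(2\beta+\frac d2\Big),\qquad \varepsilon=n^{-\rho}.
$$

Then (1) reads $r=\min\{\beta/(2\beta+d),\rho\}$. Let $H$ and $h$ be dyadic numbers within a factor two of $\varepsilon^{1/s}$ and $\varepsilon^a$, respectively, and put $M=(H/h)^d$. These choices give

$$
H^s\asymp\varepsilon,\qquad h^{s-\beta}\le C\varepsilon,\qquad M^{-1/2}\le C\varepsilon,\qquad \frac{M^{-1/2}}{nh^{2t}}\asymp\varepsilon. \tag{2}
$$

In particular $nh^{2t}\le C$. Also $h\ge c/n$.

A *window* is a dyadic cube $Q$ of side $H$. Let $x_Q$ be its corner, and let $z(x)=(x-x_Q)/H$ be the local coordinate near $Q$. Polynomials are written in $z$, and the norm of a polynomial is the largest norm of a coefficient. For a polynomial $w$, set

$$
\langle f,f'\rangle_{e,w}=\frac1M\sum_{x\in Q\cap h\mathbb Z^d}w(z(x))\,D_x^ef\,D_x^ef',\qquad I_y(w)=\int_{[0,1]^d}w(z)\,v_y(x_Q+Hz)\,dz .
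$$

We use the standard wavelet characterisations of Hölder and Sobolev spaces (Meyer, 1992). Our first tool says that smooth multipliers nearly commute with taking details.

**Lemma 3.2.** *Let $0<\beta'<\beta$ and $R\in C^{\beta'}$. Let $f$ be $C^s$ on a cube of side $O(h)$ containing $x$ and the support of $\psi^e_{h,x}$, and let $\operatorname{osc}f$ be its oscillation there. Then*

$$
|D_x^ef|\le C\|f\|_{C^s}h^{s-\beta},\qquad |D^e_xR|\le C\|R\|_{C^{\beta'}}h^{\beta'-\beta},
$$

$$
|D_x^e(fR)-f(x)D_x^eR|\le C\|R\|_{C^{\beta'}}\big(\|f\|_{C^s}h^{s-\beta}+h^{\beta'-\beta}\operatorname{osc}f\big).
$$

*The first term in the last bracket can be omitted if $f$ is a polynomial of degree at most $q$.*

*Proof.* For the first two bounds, subtract the Taylor polynomial at $x$, which has zero detail. For the third, write $R=P+R^\circ$, where $P$ is the Taylor polynomial and $|R^\circ|\le C\|R\|_{C^{\beta'}}h^{\beta'}$ on the cube. Apply the first bound to $(f-f(x))P$, and bound $(f-f(x))R^\circ$ by its supremum. If $f$ is a polynomial of degree at most $q$, then $(f-f(x))P$ has degree at most $2q<N$, so its detail is zero. ∎

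The second tool collects everything we need from the randomness of the textures. Fix a small $\kappa_0>0$ and put $\Lambda=n^{\kappa_0}$. Fix a non-integer $\beta'\in(0,\beta)$ with $\beta-\beta'<\kappa_0$, and let $c_*=\min\{\nu/2,1/(2d)\}$, where $\nu$ is valid for all $K$ textures.

**Lemma 3.3.** *Let $\Omega_n$ be the event that*

$$
\|R_y\|_{C^{\beta'}}\le\Lambda,\qquad \Lambda^{-1}\le v_y\le\Lambda, \tag{3}
$$

$$
|\langle\pi R_y,\pi'R_{y'}\rangle_{e,w}|\le\Lambda M^{-1/2}, \tag{4}
$$

$$
|\langle R_y,R_y\rangle_{e,w}-\sigma_y^eI_y(w)|\le\Lambda M^{-c_*} \tag{5}
$$

*for all windows, both $e$, all $y\ne y'$, all monomials $\pi,\pi'$ of degree at most $q$, and all monomials $w$ of degree at most $2q$. For every $p$, we have $\mathbb P[\Omega_n^c]\le n^{-p}$ when $n$ is large.*

*Proof.* Let $\chi$ be bounded and compactly supported, with $\lceil t\rceil$ vanishing moments. Local polynomial approximation gives $\sum_x(\int f\chi_{h,x})^2\le Ch^{2k}\|f\|_{(k)}^2$ for $k=0$ and $k=\lceil t\rceil$. Interpolation and duality then give, at every scale,

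$$
\Big\|\sum_xa_x\chi_{h,x}\Big\|_{(-t)}\le Ch^t\Big(\sum_xa_x^2\Big)^{1/2}. \tag{6}
$$

By (a) and (6), each wavelet coefficient of $R_y$ at scale $\ell$ has $L^p$ norm at most $C_p\ell^t$. There are $O(\ell^{-d})$ such coefficients. Taking $p>d/(\beta-\beta')$ and summing over scales shows that $\|R_y\|_{C^{\beta'}}$ has all moments.

Expanding $\pi$ about $x$ shows that (6) also holds for the functions $\pi\psi^e_{h,x}$ with $x\in Q$, because $N-q\ge\lceil t\rceil$. Hence the variables $a_x=w(z(x))D^e_x(\pi'R_{y'})$ have bounded moments. The form in (4) equals

$$
M^{-1}h^{-t}\int R_y\sum_xa_x\,\pi\psi^e_{h,x}.
$$

Condition on $R_{y'}$, and apply independence, (a) and (6). This bounds its $L^p$ norm by $C_pM^{-1/2}$.

For (5), divide $Q$ into dyadic cubes with about $\sqrt M$ grid points each. On each of them, $w$ varies by $O(M^{-1/(2d)})$. By (b) and Minkowski's inequality, the left side of (5) has $L^p$ norm at most $C_pM^{-c_*}$.

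There are $O(n^2)$ windows. Markov's inequality with a high moment and a union bound finish the proof. ∎

## 4. Results

We now carry out the three steps of Algorithm 1. In the proofs we fix textures in $\Omega_n$, and any $(u,m,T)$ satisfying Assumptions 1 and 2 with $L\le\log n$. Probabilities then refer to the sample alone.

Within this section, $X\lesssim Y$ and $X=O(Y)$ mean that $|X|\le\Lambda^CY$ for large $n$, uniformly in these choices, with $C$ independent of $\kappa_0$. We also fix $\omega=n^{-c}$, with $c>0$ independent of $\kappa_0$, such that $H^{\min(s,1/2)}$, $h/H$, $\varepsilon$ and $M^{-c_*}$ are eventually at most $\omega$. We take $\kappa_0$ small enough that each of the finitely many $O(\omega)$ bounds below is a negative power of $n$.

### 4.1 Pointwise density estimation

Let $\mathcal K$ be a bounded, compactly supported kernel of order $\lceil\beta\rceil$, and let $b=n^{-1/(2\beta+d)}$. Define

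$$
\hat g_y(x)=\frac1{nb^d}\sum_{i=1}^n\mathbf 1\{\tilde Y_i=y\}\,\mathcal K\Big(\frac{X_i-x}b\Big).
$$

**Lemma 4.1.** *For every $x$ and $p$, with probability at least $1-n^{-p}$ we have $|\hat g(x)-\tilde g(x)|\lesssim n^{-\beta/(2\beta+d)}$.*

*Proof.* By (3), $\|\tilde g\|_{C^{\beta'}}\lesssim1$, so the bias is $\lesssim b^{\beta'}\lesssim b^\beta$. By Bernstein's inequality, the deviation from the mean is $\lesssim(nb^d)^{-1/2}=b^\beta$. ∎

For $\beta\le1$ one may use the kNN estimate of $\tilde g/\bar g$ instead. Its coordinates are measure-smooth with exponent $\beta'/d$, so Theorem 4.1 of Reeve and Kabán (2019a), with $k\asymp nb^d$, gives the same accuracy. The factor $\bar g$ does not affect step 3.

### 4.2 Noise matrix estimation

Fix a window $Q$. For a $K\times K$ matrix polynomial $B$ of degree at most $q$, define

$$
\Gamma_{e,w}(B)_{yy'}=\langle(B\tilde g)_y,(B\tilde g)_{y'}\rangle_{e,w}.
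$$

This is a quadratic form in $B$ whose coefficients are the numbers $\langle\pi\tilde g_y,\pi'\tilde g_{y'}\rangle_{e,w}$, for monomials $\pi,\pi'$. Each such number is the expectation, over two independent observations, of

$$
\mathcal U=\frac{\mathbf 1\{\tilde Y=y,\tilde Y'=y'\}\,\pi(z(X))\,\pi'(z(X'))}{Mh^{2t}}\sum_{x\in Q\cap h\mathbb Z^d}w(z(x))\,\psi^e_{h,x}(X)\,\psi^e_{h,x}(X').
$$

Let $\mathcal B$ be the compact set of matrix polynomials $B$ of degree at most $q$ such that the columns of $B(z)$ sum to one for all $z$, $B(0)^{-1}\in\mathcal T_{\log n}$, and every non-constant coefficient has norm at most $H^{1/2}$.

> **Algorithm 2: Estimating $T^{-1}$ on a window**
> 1. Split the sample into $\lceil\log^2n\rceil$ blocks of nearly equal size. Average each kernel $\mathcal U$ over the ordered pairs of distinct observations in a block, and take the median over blocks.
> 2. Substitute these medians into $\Gamma_{e,w}$ to obtain $\hat\Gamma_{e,w}$.
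> 3. Choose $\hat B\in\mathcal B$ to minimise $\max|\hat\Gamma_{e,w}(B)_{yy'}|$. The maximum is over $y\ne y'$, $e\in\{0,1\}$ and monomials $w$ of degree at most $q$.

For $x\in Q$ we write $\hat B(x)$ for the value of this polynomial at $z(x)$.

**Theorem 4.1 (Noise estimation bound).** *Let $\kappa,p>0$, let $\kappa_0$ be sufficiently small and let $n$ be sufficiently large. For all textures in $\Omega_n$ and all $(u,m,T)$ satisfying Assumptions 1 and 2 with $L\le\log n$, with probability at least $1-n^{-p}$ over the sample,*

$$
\sup_{x\in\mathcal X}\|\hat B(x)-T(x)^{-1}\|\le n^{-\rho+\kappa}.
$$

We first control the sampling error.

**Lemma 4.2.** *With probability at least $1-n^{-p}$, we have $\|\hat\Gamma_{e,w}(B)-\Gamma_{e,w}(B)\|\lesssim\varepsilon$ for all windows, all $B\in\mathcal B$, and all $e,w$ used in Algorithm 2.*

*Proof.* Since $\bar g\lesssim1$, orthonormality gives $\mathbb E\,\mathcal U^2\lesssim M^{-1}h^{-4t}$. The expectation of $\mathcal U$ given the first observation is

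$$
\frac{\mathbf 1\{\tilde Y=y\}\,\pi(z(X))}{Mh^t}\sum_xw(z(x))\,D_x^e(\pi'\tilde g_{y'})\,\psi^e_{h,x}(X).
$$

The details here are $\lesssim1$ by Lemma 3.2, so this has second moment $\lesssim M^{-1}h^{-2t}$. The same holds given the second observation. By Hoeffding's decomposition and (2), a block average has variance

$$
\lesssim\frac1M\Big(\frac1{nh^{2t}}+\frac1{(nh^{2t})^2}\Big)\lesssim\varepsilon^2.
$$

Each block average is within two standard deviations of its mean with probability at least $3/4$. Hence the median has error $\lesssim\varepsilon$, except with probability at most $\exp(-\log^2n/8)$. Take a union bound over the $O(n^2)$ coefficients, and use $\|B\|\lesssim1$. ∎

*Proof of Theorem 4.1.* Work on the event of Lemma 4.2 and fix a window. Write $T_Q=T(x_Q)$, $\bar m_y=m_y(x_Q)$, $\bar m=\operatorname{diag}(\bar m_y)$ and $\theta^e_x=(D_x^eR_y)_{y\in[K]}$. Then $|\theta_x^e|\lesssim1$.

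Applying Lemma 3.2 to $\tilde g=Tu+T\operatorname{diag}(m)R$ gives $D_x^e\tilde g=T_Q\bar m\,\theta_x^e+O(\omega)$. The polynomial case of that lemma then gives, for every matrix polynomial $B$ of degree at most $q$,

$$
D_x^e(B\tilde g)=B(z(x))\,T_Q\bar m\,\theta^e_x+O(\omega\|B\|). \tag{7}
$$

The error $\omega$ may be much larger than $\varepsilon$. We therefore use (7) only for a rough localisation and for differences of polynomials. At the truth we need a sharper expansion.

*Step 1: the truth nearly decorrelates the details.* Let $B^*$ and $m_y^*$ be the Taylor polynomials of degree $q$ of $T^{-1}$ and $m_y$ at $x_Q$. The columns of $T^{-1}$ sum to one, and the non-constant coefficients of $B^*$ are $\lesssim H$. Hence $B^*\in\mathcal B$. We have

$$
B^*\tilde g=B^*Tu+\operatorname{diag}(m^*)R+ER,\qquad E=B^*T\operatorname{diag}(m)-\operatorname{diag}(m^*).
$$

Within distance $H$ of $Q$, the functions $B^*Tu$ and $E$ have $C^s$ norm $\lesssim1$ in the variable $x$, and $|E|\lesssim H^s$. Lemma 3.2 and (2) give

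$$
D^e_x(B^*\tilde g)_y=D^e_x(m_y^*R_y)+O(\varepsilon).
$$

By (4), the off-diagonal entries of $\Gamma_{e,w}(B^*)$ are $O(\varepsilon)$. Since $\hat B$ is a minimiser, Lemma 4.2 yields

$$
|\Gamma_{e,w}(B^*)_{yy'}|+|\Gamma_{e,w}(\hat B)_{yy'}|\lesssim\varepsilon\|w\|\qquad(y\ne y',\ \deg w\le q). \tag{8}
$$

*Step 2: localisation.* Let $\hat B_0$ be the constant coefficient of $\hat B$. Put $A=\hat B_0T_Q$, $V=\operatorname{diag}(\bar m_y^2I_y(1))$ and $\Sigma=\operatorname{diag}(\sigma_y)$. The matrices $A$, $V$ and their inverses have norm $\lesssim1$. From (4), (5) and (7),

$$
\Gamma_{e,1}(\hat B)=A\Sigma^eVA^\top+O(\omega).
$$

By (8), $A\Sigma^eVA^\top$ is within $O(\omega)$ of its diagonal part $G_e$. Also $\|G_0^{-1}\|\lesssim1$. The identity $(A\Sigma A^{-1})(AVA^\top)=A\Sigma VA^\top$ therefore gives $A\Sigma=G_1G_0^{-1}A+O(\omega)$, that is,

$$
A_{yy'}\big(\sigma_{y'}-(G_1G_0^{-1})_{yy}\big)=O(\omega).
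$$

The signatures are distinct, so in each row of $A$ all entries but at most one are $O(\omega)$. Each column sums to one, so each column contains an exceptional entry. Hence $A=\Pi+O(\omega)$ for a permutation matrix $\Pi$.

Let $S=\hat B_0^{-1}$, so that $T_Q=S\Pi+O(\omega)$. Both $S$ and $T_Q$ belong to $\mathcal T_{\log n}$. If $\Pi\ne I$, then

$$
\operatorname{tr}T_Q\le\operatorname{tr}S-\frac1{\log n}+O(\omega)\quad\text{and}\quad\operatorname{tr}S\le\operatorname{tr}T_Q-\frac1{\log n}+O(\omega),
$$

which is impossible. Thus $\Pi=I$, and $\delta:=\|\hat B-B^*\|\lesssim\omega$.

*Step 3: linearisation.* Let $P=(\hat B-B^*)T_Q$. By (7), the details of $B^*\tilde g$ are $\bar m\theta_x^e+O(\omega)$, and those of $(\hat B-B^*)\tilde g$ are $P(z(x))\bar m\theta^e_x+O(\omega\delta)$. Expand $\Gamma_{e,w}(\hat B)-\Gamma_{e,w}(B^*)$ and apply (4) and (5) with the weights $wP_{yy'}$. The quadratic term is $O(\delta^2\|w\|)=O(\omega\delta\|w\|)$. In view of (8), for $y\ne y'$ and both $e$,

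$$
\sigma_{y'}^e\,\bar m_{y'}^2\,I_{y'}(wP_{yy'})+\sigma_y^e\,\bar m_y^2\,I_y(wP_{y'y})=O\big((\varepsilon+\omega\delta)\|w\|\big).
$$

Subtract $\sigma_y$ times the equation for $e=0$ from the equation for $e=1$, and take $w=P_{yy'}$. This gives

$$
|\sigma_{y'}-\sigma_y|\,\bar m_{y'}^2\,I_{y'}(P_{yy'}^2)\lesssim(\varepsilon+\omega\delta)\|P_{yy'}\|.
$$

By (3) and the equivalence of norms on polynomials, $\|P_{yy'}\|^2\lesssim I_{y'}(P_{yy'}^2)$. Hence $\|P_{yy'}\|\lesssim\varepsilon+\omega\delta$. The columns of $P$ sum to zero, so its diagonal entries obey the same bound.

It follows that $\delta\lesssim\varepsilon+\omega\delta$, and so $\delta\lesssim\varepsilon$. Finally, $\|B^*-T^{-1}\|\lesssim H^s\lesssim\varepsilon$ pointwise on $Q$. Choose $\kappa_0$ so that the hidden factor is at most $n^\kappa$. ∎

### 4.3 Main result: Fast rates under unknown instance-dependent label noise

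**Theorem 4.2.** *Let $s>\beta$, and let $\hat\phi_n$ be Algorithm 1 with the estimators above. Fix $L$, $\alpha\ge0$ and $\kappa>0$, and let $r$ be given by (1).*

*(i) For almost every draw of the textures there is $n_0$ with the following property. For all $n\ge n_0$ and all $(u,m,T)$ satisfying Assumptions 1–3,*

$$
\mathbb E\,\mathcal E(\hat\phi_n)\le n^{-(1+\alpha)r+\kappa},
$$

*where the expectation is over the sample.*

*(ii) If Assumptions 1 and 2 hold and Assumption 3 holds on average, the same bound holds for large $n$ with the expectation also taken over $(R,u,m,T)$.*

*Proof.* Write

$$
\hat B\hat g-g=\hat B(\hat g-\tilde g)+(\hat B-T^{-1})\tilde g.
$$

Take $p>2+\alpha$. On $\Omega_n$, Lemma 4.1, Theorem 4.1 and $\bar g\ge1/L$ verify the hypothesis of Lemma 3.1 with $\xi=n^{-r+\kappa/(2+2\alpha)}$ and $\delta=2n^{-p}$. The expected excess risk, given the distribution, is therefore at most

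$$
\xi\,\mu\{\mathrm{gap}\le\xi\}+2n^{-p}.
$$

By Lemma 3.3 and the Borel–Cantelli lemma, almost surely $\Omega_n$ holds for all large $n$, and Assumption 3 gives (i). For (ii), take expectations and add $\mathbb P[\Omega_n^c]\le n^{-p}$. ∎

The same Borel–Cantelli argument, applied to Theorem 4.1, shows that $T$ is almost surely recovered from the corrupted distribution, by a rule that does not depend on the laws of the textures.

The noise-free exponent $\beta(1+\alpha)/(2\beta+d)$ of Audibert and Tsybakov (2007) is reached whenever $\rho\ge\beta/(2\beta+d)$. By (1), this happens in each of the following cases:

- $s\ge2\beta$ and $d\ge4\beta$;
- $d>2\beta$ and $s$ is sufficiently large;
- $s>(1+1/\sqrt2)\beta$ and $d$ is sufficiently large.

High dimension helps because each window then contains many details over which to measure correlation.

#### 4.3.1 On the tuning parameters

The scales $b$, $h$ and $H$ use $\beta$ and $s$. No other model parameter is needed. The minimisation in Algorithm 2 is non-convex, but its dimension does not grow with $n$. We do not address adaptation to $\beta$ and $s$.

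## 5. Discussion: Optimality and the limits of identifiability

Algorithm 2 uses only second moments at a single scale, so one might hope that another method could extract more from independence. The next theorem shows that the exponent cannot be improved in general, even by a learner who knows the laws of the textures.

**Theorem 5.1.** *Let $K\ge2$, $d\ge2$ and $s>\beta>0$. There are independent $\beta$-textures with distinct signatures, and constants $L,c>0$, with the following property. For all large $n$ there is a random choice of $(u,m,T)$ that satisfies Assumptions 1 and 2, satisfies Assumption 3 on average with $\alpha=1$, and gives*

$$
\mathbb E\,\mathcal E(\hat\phi)\ge c\,n^{-2r},\qquad \mathbb E\int\|\hat T(x)-T(x)\|^2dx\ge c\,n^{-2\rho}
$$

*for every classifier $\hat\phi$ and every estimator $\hat T$ based on the corrupted sample.*

The proof is in Appendix A. It also shows that the risk is at least of order $n^{-2\beta/(2\beta+d)}$ in this model when the labels are clean. Thus, for $\alpha=1$, unknown noise leaves the minimax exponent unchanged if and only if the first term attains the maximum in (1).

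Each term in (1) reflects a different obstacle. The first is ordinary estimation of the densities. In the second, chance correlations between independent textures conceal the noise. In the third, the noise uses its own oscillations to cancel the correlations it would otherwise create.

Two examples show why the main conditions are needed.

**Example (rough noise).** In Section A.1, set $U=0$, $F=f_2$ and $\Delta\equiv\pm c_1$, with $c_1$ small. Choose $c_0$ so that $|f_1-f_2|<c_1$. Then $G_1=f_1\mp c_1$ and $G_2=f_2\pm c_1$, so Assumption 2 holds with constant $u$ and $m$. The noise belongs to $C^s$ for every $s<\beta$. By (9), both signs give the same corrupted distribution, yet their Bayes classifiers disagree everywhere.

**Example (equal signatures).** Let $R_1,R_2$ be independent copies of one Gaussian texture. Let $g=u+mR$, with a scalar $m$ and with $g_1,g_2$ positive, and let $T$ be a constant admissible matrix with positive entries. For a small rotation $O$, put

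$$
g'=\operatorname{diag}(O\mathbf 1)\,Og,\qquad T'=TO^\top\operatorname{diag}(O\mathbf 1)^{-1}.
$$

Then $T'\ne T$ is column-stochastic and $T'g'=Tg$. The textures $OR$ of $g'$ have the same law as $R$, so the noise is not identified.

Finally, Reeve and Kabán (2019a, Theorem 5.1) show that an algorithm consistent for a corrupted distribution is inconsistent for the clean one whenever their Bayes classifiers conflict. Our classifier is consistent both without noise and under every admissible noise. The two statements are compatible because mixing correlates the textures. The corrupted distribution, regarded as a clean one, lies outside the set on which we claim consistency.

## 6. Conclusions

Independent roughness of the class densities identifies unknown label noise without anchor points, even when the noise is a nonparametric function of the features. We determined the minimax exponent for estimating the noise, and for classification at the generic margin exponent. In a wide range of parameters the latter equals the noise-free exponent.

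Our upper and lower bounds differ by a factor $n^{o(1)}$, and the classification lower bound covers only $\alpha=1$. We also assumed that all classes have the same roughness exponent. Unequal exponents and general metric spaces remain open.

## Appendix A. Proof of Theorem 5.1

Here $C$, $c$ and $O(\cdot)$ involve only constants independent of $n$. We keep $\varepsilon,H,h,M$ from Section 3.2.

### A.1 Construction

Let $\{\Psi_\lambda\}$ be the full periodic tensor wavelet basis, including the scaling functions at a fixed small coarsest scale. Let $h_\lambda$ be the scale of $\Psi_\lambda$. Set

$$
R_y=\sum_\lambda h_\lambda^t\,c_{y,\lambda}\,\zeta_{y,\lambda}\Psi_\lambda .
$$

The $\zeta_{y,\lambda}$ are independent with density $\cos^2(\pi\zeta/2)$ on $[-1,1]$. We take $c_{y,\lambda}=\sqrt y$ for wavelets of type $\psi^1$, and $c_{y,\lambda}=1$ otherwise. Moment bounds for independent bounded variables, with the wavelet characterisation of $\|\cdot\|_{(-t)}$, show that $R_y$ is a $\beta$-texture with signature $y$ and constant $v$.

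The series of absolute values is uniformly bounded. Choose $c_0>0$ so that $c_0$ times this bound is at most $1/10$. Put $f_y=3+c_0R_y$ for $y\le2$, and $f_y=1+c_0R_y$ for $y\ge3$. Split $f_2=f^{\rm c}+f^{\rm f}$, where the fine part $f^{\rm f}$ consists of the terms with $h_\lambda<h$. Then $|f^{\rm f}|\le Ch^\beta$. Define

$$
F=\begin{cases}3&\text{if }a=2/d+1/s\quad\text{(Case A)},\\ f^{\rm c}&\text{otherwise}\quad\text{(Case B)}.\end{cases}
$$

Let $\chi$ be smooth, with values in $[0,1]$, supported in $[1/4,3/4]^d$, and equal to one on $[1/3,2/3]^d$. For a small constant $c_1$, put

$$
\Delta_Q=c_1\varepsilon\,\chi\big((\cdot-x_Q)/H\big),\qquad \Delta=\sum_Q\tau_Q\Delta_Q,
$$

where the $\tau_Q$ are independent uniform signs. Let $U$ be uniform on $[-1,1]$ and independent of everything else. The clean density is $g=G/Z$, where

$$
G_1=f_1-\Delta+U,\qquad G_2=(1+\Delta/F)f_2,\qquad G_y=f_y\quad(y\ge3),
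$$

and $Z\in[4,C]$ normalises. With $T_0=\frac12I+\frac1{2K}\mathbf 1\mathbf 1^\top$ and standard basis vectors $\mathbf e_y$, the noise is

$$
T=T_0\Big(I+\frac{\Delta}{F+\Delta}(\mathbf e_1-\mathbf e_2)\mathbf e_2^\top\Big).
$$

Direct multiplication gives

$$
Z\tilde g=T_0k,\qquad k_1=f_1+U+\Delta\,\frac{f_2-F}F,\qquad k_y=f_y\quad(y\ge2). \tag{9}
$$

We check the assumptions. We have $\|\Delta\|_\infty\le C\varepsilon$ and $\|\Delta\|_{C^s}\le C$. In Case B, $\|F\|_{C^s}\le Ch^{\beta-s}\le C/\varepsilon$. We use the standard inequalities (Hörmander, 1976, Appendix A)

$$
\|ff'\|_{C^s}\le C\big(\|f\|_\infty\|f'\|_{C^s}+\|f\|_{C^s}\|f'\|_\infty\big),\qquad \|1/f\|_{C^s}\le C\|f\|_{C^s}\ \text{ if }1\le f\le4.
$$

They show that $\Delta/F$ and $\Delta/(F+\Delta)$ are bounded in $C^s$. Also $T\to T_0$ uniformly. Assumptions 1 and 2 therefore hold with a fixed $L$.

Write $G_1-G_2=U+J$. Then $|J|\le1/2$, and $J$ is independent of $U$, so $\mathbb P[|U+J(x)|\le\xi]\le\xi$. The other $G_y$ lie below both $G_1$ and $G_2$ by a constant. Hence Assumption 3 holds on average with $\alpha=1$, and it suffices to consider classifiers with values in $\{1,2\}$.

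### A.2 Reduction to estimating $J$

Let $k^-$ be $k$ with $U$ replaced by $-1$. Given $k^-$, let $\mathcal N$ consist of $K$ independent Poisson processes with intensities $nk_y^-$.

The corrupted sample can be simulated from $(\mathcal N,U)$. Add a Poisson process of constant intensity $n(U+1)$ to the first component, pass all labels through $T_0$, and select $n$ points at random. There are enough points except with probability $e^{-cn}$. Up to this error, every classifier is a randomised function of $(\mathcal N,U)$.

Fix $x$ and $\mathcal N$. Let $p(u)$ be the probability of predicting class 1 at $x$ when $U=u$, and put $\hat J(x)=\int_{-1}^1p(u)\,du-1$. For the Bayes rule this expression equals $J(x)$. The probability $\mathrm{err}(u)\in[0,1]$ of disagreeing with the Bayes rule thus has integral at least $|\hat J(x)-J(x)|$. Consequently

$$
\int_{-1}^1|u+J(x)|\,\mathrm{err}(u)\,du\ge\tfrac14\big(\hat J(x)-J(x)\big)^2 .
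$$

Since $U$ is independent of $(\mathcal N,J)$, we obtain

$$
\mathbb E\,\mathcal E(\hat\phi)\ge c\int\mathbb E\big(\hat J(x)-J(x)\big)^2dx-e^{-cn}, \tag{10}
$$

where $\hat J$ is a function of $\mathcal N$ alone.

### A.3 The signs cannot be recovered

Write $\mathrm{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ and $\mathrm D(P,P')=\int(dP-dP')^2/(dP+dP')$. Total variation is at most $\mathrm{Hel}$, and $\mathrm{Hel}^2\le\mathrm D\le2\,\mathrm{Hel}^2$. The quantity $\mathrm{Hel}^2$ is subadditive over products. For two Poisson processes, it is at most the squared $L^2$ distance between the square roots of their intensities.

Let $k^\circ=f_1+\Delta(f^{\rm c}-F)/F$ and $\mathcal W=(k^\circ,f^{\rm c})$.

**Lemma A.1.** *Fix a window $Q$ and the signs of all other windows. If $c_1$ is small and $n$ is large, the laws of $(\mathcal W,\mathcal N)$ under $\tau_Q=1$ and $\tau_Q=-1$ are within $1/2$ in total variation.*

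*Proof.* We bound the distance between the laws of $\mathcal W$, and then the distance between the conditional laws of $\mathcal N$.

*The law of $\mathcal W$.* In Case B it does not depend on $\tau_Q$. In Case A, condition on $f^{\rm c}$. The two laws of $k^\circ$ are translates of the law of $f_1$, by functions that differ by $S=\frac23\Delta_Q(f^{\rm c}-3)$. The square root of the density of $\zeta$ is Lipschitz and compactly supported, so a shift by $b$ costs at most $Cb^2$ in $\mathrm{Hel}^2$. Therefore

$$
\mathrm{Hel}^2\le C\sum_\lambda h_\lambda^{-2t}\Big(\int S\Psi_\lambda\Big)^2\le C\|S\|_{(t)}^2.
$$

The part of $f^{\rm c}-3$ at scale $\ell$ has derivatives of order $j\le N$ bounded by $C\ell^{\beta-j}$. By the product rule and interpolation, its product with $\Delta_Q$ has $\|\cdot\|_{(t)}$ norm at most $Cc_1\varepsilon H^{d/2}\ell^\beta\min(\ell,H)^{-t}$. Summing over dyadic $\ell\ge h$ gives

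$$
\|S\|_{(t)}\le Cc_1\big(\varepsilon H^{-\beta}+\varepsilon M^{1/2}\big)\le Cc_1,
$$

because $M\asymp\varepsilon^{-2}$ in Case A.

*The law of $\mathcal N$ given $\mathcal W$.* Under either sign, $f^{\rm f},f_3,\dots,f_K$ are independent of $\mathcal W$. Condition also on $f_3,\dots,f_K$, on the magnitudes of the coefficients of $f^{\rm f}$, and on the signs of those terms of $f^{\rm f}$ whose supports miss that of $\Delta_Q$.

The remaining terms have the form $\varsigma_\lambda b_\lambda$, with independent uniform signs $\varsigma_\lambda$ and fixed functions $b_\lambda$. These are supported in $Q$ and satisfy $|b_\lambda|\le Ch_\lambda^\beta$ and $\int b_\lambda^2\le Ch_\lambda^{2t}$. Thus

$$
k_1^-=\bar k_1+\tau_Q\sum_\lambda\varsigma_\lambda\frac{\Delta_Q}Fb_\lambda,\qquad k_2^-=\bar k_2+\sum_\lambda\varsigma_\lambda b_\lambda,
$$

where $\bar k_1,\bar k_2\ge1$ are fixed and do not depend on $\tau_Q$.

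Let $w_\lambda=c_2(h_\lambda/h)^\beta\mathbf 1_{\operatorname{supp}\Psi_\lambda}$, with $c_2$ so small that $\sum_\lambda w_\lambda\le1$. For large $n$ we have $|b_\lambda|\le w_\lambda$. By superposition, $\mathcal N$ is a function of a background process that carries no information and of independent pairs of processes, one pair for each $\lambda$, with intensities

$$
n\Big(w_\lambda+\tau_Q\varsigma_\lambda\frac{\Delta_Q}Fb_\lambda\Big)\qquad\text{and}\qquad n(w_\lambda+\varsigma_\lambda b_\lambda).
$$

Let $A_\pm$ be the laws of the first process given $\tau_Q\varsigma_\lambda=\pm1$, and $B_\pm$ those of the second given $\varsigma_\lambda=\pm1$. Under $\tau_Q=\pm1$ the pair has law $P_\pm=\frac12(A_\pm\otimes B_++A_\mp\otimes B_-)$. Both the difference and the sum factorise:

$$
P_+\pm P_-=\tfrac12(A_+\pm A_-)\otimes(B_+\pm B_-).
$$

Hence

$$
\mathrm D(P_+,P_-)=\tfrac12\,\mathrm D(A_+,A_-)\,\mathrm D(B_+,B_-)\le Cc_1^2\varepsilon^2\Big(nh_\lambda^{2t}(h/h_\lambda)^\beta\Big)^2.
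$$

There are $O((H/\ell)^d)$ indices at scale $\ell<h$. The sum over scales is geometric, and by (2) it is at most

$$
Cc_1^2\varepsilon^2M(nh^{2t})^2\le Cc_1^2.
$$

Together, the two parts bound the total variation by $Cc_1$. ∎

### A.4 Conclusion

By Lemma A.1, every guess of $\tau_Q$ from $(\mathcal W,\mathcal N)$ and independent randomisation is wrong with probability at least $1/4$.

On the central part of $Q$, where $\chi=1$, the entry $(T-T_0)_{12}=\Delta/(2(F+\Delta))$ has sign $\tau_Q$ and size at least $c\varepsilon$. An estimate of $T(x)$ with smaller error would reveal $\tau_Q$. The central parts have total volume $3^{-d}$, which proves the bound for $\hat T$.

For classification, suppose first that $\rho<\beta/(2\beta+d)$. Then $h^\beta\le Cn^{-\beta/(2\beta+d)}=o(\varepsilon)$. On the central part of $Q$,

$$
J=k^\circ-f^{\rm c}-2\tau_Qc_1\varepsilon\,\frac{f^{\rm c}}F+O(h^\beta),\qquad \frac{f^{\rm c}}F\ge0.9.
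$$

Given $\mathcal W$, an estimate within $c_1\varepsilon$ of $J(x)$ reveals $\tau_Q$. Hence $\mathbb E(\hat J(x)-J(x))^2\ge c\varepsilon^2$ there, and (10) gives $\mathbb E\,\mathcal E(\hat\phi)\ge cn^{-2\rho}$.

It remains to prove the bound $cn^{-2\beta/(2\beta+d)}$, which holds for every $\rho$. Choose a dyadic $\ell\asymp n^{-1/(2\beta+d)}$ with $n\ell^{2t}$ sufficiently small, and an index $\lambda$ at scale $\ell$. Condition on all variables in the construction except the sign of $\zeta_{1,\lambda}$. The two laws of $\mathcal N$ satisfy $\mathrm{Hel}^2\le Cn\ell^{2t}\le1/4$, while the two values of $J(x)$ differ by at least $2c_0\ell^t|\zeta_{1,\lambda}\Psi_\lambda(x)|$. So

$$
\mathbb E\big(\hat J(x)-J(x)\big)^2\ge c\,\ell^{2t}\max_\lambda\Psi_\lambda(x)^2\ge c'\ell^{2t}\sum_\lambda\Psi_\lambda(x)^2,
$$

where $\lambda$ ranges over scale $\ell$ and we used bounded overlap of the supports. The integral of the right side is of order $\ell^{2\beta}$, and (10) completes the proof. This last argument applies unchanged with $\Delta=0$ and $T=I$. ∎

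## Appendix B. Proof of Proposition 3.1

Write $S(\xi)=c(1+\xi^\top\Phi\xi)^{-t}$. We use Gaussian hypercontractivity: a variable in the $k$th Wiener chaos satisfies $\|\cdot\|_p\le(p-1)^{k/2}\|\cdot\|_2$ for $p\ge2$ (Janson, 1997).

*Condition (a).* For $W$ it is immediate. For $e^W$, expand in Wick powers:

$$
e^W=e^{\operatorname{Var}W(0)/2}\sum_{k\ge0}\frac{:\!W^k\!:}{k!}.
$$

The variable $\int:\!W^k\!:F$ has second moment $k!\sum_\xi S^{*k}(\xi)|\hat F(\xi)|^2$. Since $2t>d$, induction gives $S^{*k}(\xi)\le C^k(1+|\xi|^2)^{-t}$. Therefore

$$
\Big\|\int e^WF\Big\|_p\le C\|F\|_{(-t)}\sum_{k\ge0}\frac{(C(p-1))^{k/2}}{\sqrt{k!}}\le C_p\|F\|_{(-t)}.
$$

*Condition (b) for $W$.* The function $\hat\psi^e$ and its gradient are bounded, and $\hat\psi^e$ vanishes to order $N>t+1$ at zero. A Riemann sum estimate gives

$$
\operatorname{Var}D^e_xW=c\,h^d\sum_{\xi\in h\mathbb Z^d}\frac{|\hat\psi^e(\xi)|^2}{(h^2+\xi^\top\Phi\xi)^t}=c\,\gamma_e(\Phi)+O(h),\qquad \gamma_e(\Phi)=\int_{\mathbb R^d}\frac{|\hat\psi^e(\xi)|^2}{(\xi^\top\Phi\xi)^t}\,d\xi .
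$$

By (a) and (6), the Gaussian vector $(D_x^eW)_x$ has a covariance matrix of bounded operator norm. An average of $M$ of its squared coordinates thus has variance $O(1/M)$. Hypercontractivity and $h\le M^{-1/d}$ give (b), with $v=c\gamma_0$ and $\sigma=\gamma_1/\gamma_0$.

*Condition (b) for $e^W$.* Choose a non-integer $\beta'$ with $\max(\beta-1,\beta/2)<\beta'<\beta$, and let $V=\|W\|_{C^{\beta'}}$. As in Lemma 3.3, condition (a) makes $V$ finite. By Fernique's theorem, $e^{CV}$ has all moments.

Near $x$, write $W=P+W^\circ$, where $P$ is the Taylor polynomial. On the support of $\psi^e_{h,x}$,

$$
e^W=e^P+e^{W(x)}W^\circ+O\big(e^{CV}(h^{\beta'+1}+h^{2\beta'})\big).
$$

The detail of $e^P$ is $O(e^{CV}h^{N-\beta})$, and $D^e_xW^\circ=D^e_xW$. Hence, for some $c'>0$,

$$
D_x^e(e^W)=e^{W(x)}D_x^eW+O(e^{CV}h^{c'}).
$$

Divide $Q$ into dyadic cubes with about $\sqrt M$ grid points each. On each cube, $e^{2W}$ oscillates by at most $Ce^{CV}M^{-\min(\beta',1)/(2d)}$. Applying (b) for $W$ on each cube, with the inequalities of Hölder and Minkowski, gives (b) for $e^W$. The signature is the same, and $v=c\gamma_0e^{2W}$.

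*Distinct signatures.* The function $\sigma=\gamma_1/\gamma_0$ is real analytic on the cone of positive definite matrices. Take $\Phi=\operatorname{diag}(b,1,\dots,1)$ with $b\to\infty$. Then

$$
\gamma_0\le b^{-t}\int|\xi_1|^{-2t}|\hat\psi^0(\xi)|^2\,d\xi=O(b^{-t}).
$$

Restricting the integral for $\gamma_1$ to $|\xi_1|\le b^{-1/2}$ gives $\gamma_1\ge c'b^{-1/2}$, since $\hat\varphi(0)=1$. As $t>1/2$, the function $\sigma$ is not constant. Its level sets therefore have measure zero, and Fubini's theorem completes the proof. ∎
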